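# An Optimal Dividend Problem in Which Reinsurance Is Also Periodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelbert and Moreno-Franco maximized the dividends of a diffusion insurer that pays its shareholders at Poisson times of rate $\gamma$ and adjusts proportional reinsurance continuously. We study how much of their solution survives when the reinsurance, too, can be changed only at these times. A two-barrier strategy remains optimal for all parameters, but the retention barrier never exceeds the dividend barrier. Reinsurance is useful exactly when its loading is below an explicit critical value, which is strictly smaller than their threshold of twice the insurer's loading. Under cheap reinsurance two further conclusions fail. The ratio of the new value function to theirs tends to zero polynomially as the surplus vanishes, for every $\gamma$. Moreover, as $\gamma$ decreases to an explicit critical rate, the value function ceases to be concave and acquires arbitrarily many kinks, and the optimal retention has arbitrarily many jumps.

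## 1. Introduction

The joint choice of dividends and reinsurance is a classical problem of actuarial risk theory. Højgaard and Taksar (1999) and Taksar (2000) solved it for a diffusion surplus when both controls act continuously. The optimal strategy has two barriers: reinsurance is bought below the first, and dividends are paid above the second.

Since dividends are declared only from time to time, many authors restrict them to the arrivals of a Poisson process (e.g., Albrecher, Bäuerle and Thonhauser, 2011; Albrecher, Cheung and Thonhauser, 2011; Noba et al., 2018). Kelbert and Moreno-Franco (2023), hereafter KM, added proportional reinsurance to this setting. Let $\eta$ and $\mu\ge\eta$ be the loadings of the insurer and the reinsurer. KM showed that the value function is concave and $C^2$, that a two-barrier strategy is optimal, and that reinsurance is bought exactly when $\mu<2\eta$. They also found two effects of infrequent dividends. If $\mu<2\eta$ and $\gamma$ is small, the retention barrier lies *above* the dividend barrier. If $\mu=\eta$, it is never optimal to liquidate at the first opportunity. Kelbert, Mingachev and Moreno-Franco (2026) have since extended the two-barrier analysis to fixed transaction costs.

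In these papers the treaty is renegotiated at every instant, although the reasons for making dividends periodic apply to reinsurance as well. Retentions frozen between decision dates have been studied for other objectives; see Schäl (2004) for discrete time. The closest work is Dudziak and Schmidli (2025), who control drawdowns with a retention that changes only at renewal times. They establish the Bellman equation and the existence of an optimal strategy, and compute it numerically. We know of no structural solution of the corresponding dividend problem.

In this paper, both controls act only at the Poisson times. Put $\gamma_0=\sigma^2\delta^2/(2\eta^2)$, where $\sigma$ is the volatility and $\delta$ the discount rate. We prove the following.

1. A two-barrier strategy is optimal for all parameters, but both effects found by KM disappear. Liquidation at the first opportunity is optimal exactly when $\gamma\le\gamma_0$, whatever the price of reinsurance. For $\gamma>\gamma_0$ the retention barrier is strictly below the dividend barrier (Theorem 3.1).
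2. Reinsurance is bought exactly when $\mu<\mu_c(\gamma)$, for an explicit $\mu_c(\gamma)\in[\eta,2\eta)$. The gap $2\eta-\mu_c(\gamma)$ closes only at rate $\gamma^{-1/2}$ (Theorem 3.2).
3. If $\mu=\eta$, no periodic strategy secures a fixed fraction of the KM value at all surplus levels, however large $\gamma$ is. We identify the exponent of the loss (Theorem 3.3).
4. If $\mu=\eta$ and $\gamma$ is slightly above $\gamma_0$, the value function is neither concave nor differentiable. The numbers of kinks and of jumps in the optimal retention tend to infinity as $\gamma\downarrow\gamma_0$ (Theorem 3.4).

The last result shows that the method of KM, which constructs a smooth concave solution of the HJB equation, cannot be carried over. We replace concavity by the weaker property of star-shapedness, and combine it with a scaling identity and a sign-change argument in the spirit of Karlin (1968). We do not obtain closed forms for the barriers when $\mu<\mu_c(\gamma)$, nor do we prove that the retention is monotone below its barrier.

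Section 2 formulates the problem and gives a verification theorem. Section 3 states the main results, and Section 4 evaluates the critical price in an example of KM. The proofs for Section 3 are in the Appendix.

## 2. Formulation of the problem

Fix $\sigma,\delta,\gamma>0$ and $\mu\ge\eta>0$. Reinsurance is *cheap* if $\mu=\eta$. Write
$$\kappa=\mu-\eta,\qquad m(u)=\mu u-\kappa,\qquad q=\gamma+\delta,\qquad \beta=\gamma/q .$$
Let $W$ be a Brownian motion, let $T_1<T_2<\cdots$ be the arrivals of an independent Poisson process of rate $\gamma$, and put $T_0=0$.

A strategy consists of retentions $u_i\in[0,1]$, $i\ge0$, and dividends $\nu_i\in[0,X_{T_i-}]$, $i\ge1$, each determined by the history up to $T_i$. The surplus starts at $x\ge0$ and satisfies
$$dX_t=m(u_i)\,dt+\sigma u_i\,dW_t\quad\text{on }(T_i,T_{i+1}),\qquad X_{T_i}=X_{T_i-}-\nu_i .$$
With $\tau=\inf\{t:X_t<0\}$, the value function is
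$$V(x)=\sup\,\mathbb E_x\sum_{T_i<\tau}e^{-\delta T_i}\nu_i .$$
No dividend can be paid once the surplus has reached zero, so we may stop there. We write $V^{\rm KM}$ for the value function when the retention can be changed at all times.

### 2.1. The one-period operator and verification theorem

Let $\mathcal G^uf=\frac12\sigma^2u^2f''+m(u)f'$, and define $a_u,c_u\ge0$ by
$$a_u-c_u=\frac{m(u)}q,\qquad a_uc_u=\frac{\sigma^2u^2}{2q}. \tag{2.1}$$
Then $q-\mathcal G^u=q(1-a_u\partial_x)(1+c_u\partial_x)$. We drop the index $u$ when it is clear. Note that $a_1$ and $c_1$ do not depend on $\mu$.

Let $E_1,E_2$ be independent standard exponential variables. We use the Wiener–Hopf factorization for Brownian motion with drift (Kyprianou, 2014, Chapter 6). It says that, at an independent exponential time of rate $q$, the infimum of $m(u)t+\sigma uW_t$ and the distance above that infimum are jointly distributed as $(-cE_1,aE_2)$. Hence, if $f(0)=0$ and $u_0=u$,
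$$P_uf(x):=\mathbb E_x\big[e^{-\delta T_1}f(X_{T_1-});\,T_1<\tau\big]=\beta\,\mathbb Ef(Z),\qquad Z=(x-cE_1+aE_2)\mathbf 1_{\{cE_1<x\}} .$$

Let $f$ be continuous with at most linear growth. Then $P_uf(x)$ is continuous in $(x,u)$. Put $w=P_uf$ and $F(z)=\mathbb Ef(z+aE_2)$. For $c>0$,
$$w(x)=\frac\beta c\int_0^xe^{-(x-z)/c}F(z)\,dz,\qquad cw'+w=\beta F, \tag{2.2}$$
$$\mathbb EZ=x+(a-c)(1-e^{-x/c})\le x+\eta/q. \tag{2.3}$$
For $u>0$ we have $w\in C^2[0,\infty)$ and $(q-\mathcal G^u)w=\gamma f$.

For $u>0$ the variable $Z$ has a density $r$ on $(0,\infty)$. It equals $e^{-x/c}(e^{z/c}-e^{-z/a})/(a+c)$ for $z\le x$, where it is increasing, and $r(x)e^{-(z-x)/a}$ for $z\ge x$. Writing $\alpha=\mathbb P(Z>x)$, we obtain
$$\alpha=\frac{a(1-e^{-x/a-x/c})}{a+c},\qquad \mathbb P(0<Z\le x)\le\frac{\alpha x}a,\qquad \mathbb E[Z;Z>x]=\alpha(x+a), \tag{2.4}$$
and $\mathbb P(Z>t)=a\,r(t)$ for $t\ge x$.

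Define the dividend operator $\mathcal Df(x)=\max_{0\le y\le x}\{x-y+f(y)\}$. Let $\mathcal K$ be the set of continuous $f$ with $f(0)=0$ for which $f(x)-x$ is nondecreasing and at most $\eta/\delta$. The next result is the standard contraction argument, used in related models by Keppo, Reppen and Soner (2021) and by Dudziak and Schmidli (2025).

**Theorem 2.1 (Verification theorem).** *The map $\mathcal Tf=\mathcal D\max_uP_uf$ has a unique fixed point $U\in\mathcal K$, and*
$$V=\max_{0\le u\le1}P_uU,\qquad U=\mathcal DV. \tag{2.5}$$
*Any strategy that selects maximizers in (2.5) is optimal.*

*Proof.* For $f\in\mathcal K$, (2.3) gives $P_uf(x)\le\beta(x+\eta/q+\eta/\delta)\le\beta x+\eta/\delta$. So $\mathcal T$ maps $\mathcal K$ into itself. It is monotone, and it is a contraction with constant $\beta$ for the uniform distance.

For any strategy let $Y_i=X_{T_i-}\mathbf 1_{\{T_i<\tau\}}$, with $\nu_i=0$ after ruin. Given the history up to $T_i$, $i\ge1$, the mean of $e^{-\delta(T_{i+1}-T_i)}U(Y_{i+1})$ is
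$$P_{u_i}U(Y_i-\nu_i)\le U(Y_i)-\nu_i .$$
Equality holds for the maximizers, which can be chosen measurably by continuity and compactness. Summing over $i$ proves the claim, because $\mathbb E_x[e^{-\delta T_n}U(Y_n)]\le\beta^n(x+n\eta/q+\eta/\delta)\to0$. ∎

Thus $U$ is the value at a dividend date. We put
$$w_u=P_uU,\qquad N(x)=U(x)-x,$$
and call $u$ *optimal at $x$* if $w_u(x)=V(x)$. A function $f$ is *star-shaped* if $f(x)/x$ is nonincreasing on $(0,\infty)$.

**Lemma 2.2.** *$U$ is star-shaped. Consequently $N$ is locally Lipschitz on $(0,\infty)$, and $0\le N'(t)\le N(t)/t$ almost everywhere.*

*Proof.* Let $f\in\mathcal K$ be star-shaped and $w=P_uf$. We first show that $\max\{f,w\}$ is star-shaped. If $c=0$, then $w=\beta f$ and this is clear.

Suppose $a\ge c>0$. The ratio $F(z)/(z+a)$ is the average of $f(t)/t$ over $(z,\infty)$ with weight $te^{-t/a}$, so it is nonincreasing. By (2.2), $w(x)/(\beta\,\mathbb EZ)$ is the average of this ratio over $(0,x)$ with weight $(z+a)e^{z/c}$, so it is nonincreasing too. By (2.3), so is $\mathbb EZ/x$. Hence $w$ is star-shaped.

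For any $c>0$, at a point where $w(x)\ge f(x)$ we have $F(x)\le(x+a)w(x)/x$. Then (2.2) gives
$$c\,w'(x)\le[\beta a-(1-\beta)x]\,w(x)/x. \tag{2.6}$$
If $a<c$, it follows that $w(x)/x$ is nonincreasing on each component of $\{w>f\}$. So $\max\{f,w\}$ is star-shaped in this case as well.

Star-shapedness is preserved by suprema, by limits and by $\mathcal D$. The iterates $U_n=\mathcal T^n\mathrm{id}$ increase to $U$ and satisfy $\mathcal DU_n=U_n$. Therefore $U_{n+1}=\mathcal D\max_u\max\{U_n,P_uU_n\}$, and induction finishes the proof. ∎

## 3. The optimal barrier strategy and its limitations

Set
$$\Phi=\frac1{a_1},\qquad Q=\sqrt{\eta^2+2q\sigma^2},\qquad g=\frac{\beta a_1}{c_1},\qquad \bar V=\frac\eta\delta-a_1 .$$
Here $\Phi=(Q-\eta)/\sigma^2$ is the positive root of $\frac12\sigma^2s^2+\eta s=q$. From (2.1) we get $Q=q(a_1+c_1)$ and $\beta a_1-c_1=(1-\beta)\bar V$. Hence
$$\gamma>\gamma_0\iff\bar V>0\iff g>1 .$$

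**Theorem 3.1.** *Let $\mu\ge\eta$.*

*(i) If $\gamma\le\gamma_0$, it is optimal to buy no reinsurance and to pay out the whole surplus at $T_1$. In this case $V(x)=\beta[x+\frac\eta q(1-e^{-x/c_1})]$.*

*(ii) If $\gamma>\gamma_0$, there are barriers $0\le b_1<b_2<\infty$ with the following properties.*

- *The dividends $\nu_i=(X_{T_i-}-b_2)^+$ are optimal. Moreover, $V(b_2)=\bar V$ and $V(x)>x$ on $(0,b_2]$.*
- *Full retention is optimal at every $x\ge b_1$. Every optimal retention at a point $x\in(0,b_1)$ lies in $(0,1)$.*
- *$V$ is concave and $C^2$ on $(b_1,\infty)$.*

In particular, an optimally managed insurer never buys reinsurance on a date when it pays a dividend. In KM it does so whenever $\mu<2\eta$, $\gamma$ is small and the dividend barrier is positive.

### 3.1. Non-cheap reinsurance: the critical price

Let $v_\circ$ be the value function without reinsurance. We recall it for $\gamma>\gamma_0$ from KM (Section 3.1.1). Let $\theta_-<0<\theta_+$ be the roots of $\frac12\sigma^2\theta^2+\eta\theta=\delta$, and let $h(x)=e^{\theta_+x}-e^{\theta_-x}$. The optimal dividend barrier is
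$$b_\circ=\frac1{\theta_+-\theta_-}\ln\frac{1-\theta_-\bar V}{1-\theta_+\bar V}.$$
The function $v_\circ$ is concave, equals $h/h'(b_\circ)$ on $[0,b_\circ]$, and satisfies $v_\circ(b_\circ)=\bar V$. With $U_\circ=\mathcal Dv_\circ$ we have $v_\circ=P_1U_\circ$.

Define $\mu_c(\gamma)=\eta$ for $\gamma\le\gamma_0$. For $\gamma>\gamma_0$ define
$$\mu_c(\gamma)=2\eta-\frac{2\delta Q-(Q+\eta)\chi}{\Phi Q-\chi},\qquad \chi=\frac{\delta g\,h'(b_\circ)\,e^{-\Phi b_\circ}}{\theta_+-\theta_-}. \tag{3.1}$$

**Theorem 3.2.** *If $\mu\ge\mu_c(\gamma)$, then $V=v_\circ$ and it is optimal never to reinsure. If $\eta\le\mu<\mu_c(\gamma)$, then $b_1>0$ and $V>v_\circ$ on $(0,\infty)$. For $\gamma>\gamma_0$ we have $\eta<\mu_c(\gamma)<2\eta$, and*
$$2\eta-\mu_c(\gamma)\sim\delta\sigma\sqrt{2/\gamma}\qquad(\gamma\to\infty).$$

So for every $\gamma$ there is an interval of prices, $[\mu_c(\gamma),2\eta)$, on which the whole benefit of reinsurance in KM comes from trading between dividend dates.

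### 3.2. Cheap reinsurance: a lower bound on the loss, and kinks

Let $\mu=\eta$. Then $a_u=ua_1$ and $c_u=uc_1$. Thus $Z=x\xi_y$, where
$$y=\frac x{uc_1},\qquad \xi_y=\Big(1+\frac{(a_1/c_1)E_2-E_1}y\Big)\mathbf 1_{\{E_1<y\}} .$$
Put
$$M(p)=\sup_{y>0}\beta\,\mathbb E[\xi_y^p;\ \xi_y>0],\qquad p\in[0,1].$$
A homogeneous one-period problem of this kind also underlies portfolio selection at Poisson times (Rogers and Zane, 2002).

By KM (Section 3.2), $V^{\rm KM}(x)$ is of exact order $x^{p_0}$ as $x\downarrow0$, where $p_0=2\delta\sigma^2/(\eta^2+2\delta\sigma^2)$ does not depend on $\gamma$.

**Theorem 3.3.** *Let $\mu=\eta$. For $\gamma>\gamma_0$ the equation $M(p)=1$ has a unique root $p(\gamma)\in(0,1)$. For $\gamma\le\gamma_0$ put $p(\gamma)=1$. Then, for every $\gamma>0$, we have $p(\gamma)>p_0$ and*
$$V(x)=x^{p(\gamma)+o(1)},\qquad \frac{V(x)}{V^{\rm KM}(x)}=x^{p(\gamma)-p_0+o(1)}\longrightarrow0\qquad(x\downarrow0).$$

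We say that $V$ has an *upward kink* at $x$ if two optimal retentions $u',u''$ at $x$ satisfy $w_{u'}'(x)\ne w_{u''}'(x)$. Since $V\ge\max\{w_{u'},w_{u''}\}$ with equality at $x$, the function $V$ is then not differentiable at $x$, and not concave on any neighbourhood of $x$.

**Theorem 3.4.** *Let $\mu=\eta$, and fix $\eta,\sigma,\delta$ and an integer $J\ge1$. For all $\gamma>\gamma_0$ sufficiently close to $\gamma_0$, the function $V$ has at least $J$ upward kinks in $(0,b_2)$. Moreover, every choice of an optimal retention, as a function of the surplus, has at least $J$ discontinuities in $(0,b_2)$.*

The proof locates kinks at surplus levels of order $\varepsilon^3,\varepsilon^4,\dots$, where $\varepsilon=g-1$. Informally, a poorly capitalized insurer chooses how many successful periods it will need to reach the dividend barrier, and the retention jumps when that number changes.

## 4. Numerical results

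Take the "expensive" example of KM: $\delta=1.5$, $\sigma=0.3$, $\eta=0.5$ and $\mu=0.8$. Here $\gamma_0=0.405$, and the closed forms of Section 3.1 give the following rounded values.

| $\gamma$ | 1 | 2 | 4 | 12 | 52 |
|---|---|---|---|---|---|
| $b_\circ$ | 0.051 | 0.086 | 0.117 | 0.154 | 0.184 |
| $\mu_c(\gamma)$ | 0.520 | 0.568 | 0.640 | 0.773 | 0.898 |

Since $\mu<2\eta=1$, the KM insurer buys reinsurance at each of these rates. The periodic insurer buys none even with twelve decisions per unit of time on average.

## Appendix A. Proofs of the main results

### A.1. Proof of Theorem 3.1

**Part (i).** By (2.3), $P_u\mathrm{id}\le\beta\,\mathrm{id}$ when $m(u)\le0$. When $m(u)>0$,
$$P_u\mathrm{id}(x)=\beta\big[x+d(1-e^{-x\ell/d})\big],\qquad d=a-c,\quad \ell=a/c-1 .$$
This expression increases in $d$ and in $\ell$. Both are nondecreasing in $u$, because $d=m(u)/q$ and $(a-c)/\sqrt{ac}=\sqrt{2/q}\,(\mu-\kappa/u)/\sigma$. So $\max_uP_u\mathrm{id}=P_1\mathrm{id}\le g\,\mathrm{id}\le\mathrm{id}$. Hence $U=\mathrm{id}$ and $V=P_1\mathrm{id}$. ∎

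From now on $\gamma>\gamma_0$. Since $V\ge P_1\mathrm{id}$ and $(P_1\mathrm{id})'(0)=g>1$, we have $N>0$ on $(0,\infty)$. Also $w_0\le\beta U$, so $u=0$ is never optimal at a point $x>0$ where $V(x)=U(x)$.

Differentiating (2.1) gives, for $u\in(0,1]$,
$$u\,\partial_ua=(1+\zeta)a,\qquad u\,\partial_uc=(1-\zeta)c,\qquad \zeta=\frac\kappa{q(a+c)}\ge0. \tag{A.1}$$
The following inequality takes the place of concavity.

**Lemma A.1.** *If $x>0$, $u\in(0,1]$ and $w_u(x)=U(x)$, then*
$$u\,\partial_uw_u(x)+x\,[w_u'(x)-1]>0 .$$

*Proof.* By (2.2), $w=\beta\,\mathbb EU(Z)$ is a $C^1$ function of $(x,a,c)\in(0,\infty)^3$. It is nondecreasing in $a$ and nonincreasing in $c$. So (A.1) gives $u\partial_uw\ge a\partial_aw+c\partial_cw$.

Multiplying $(x,a,c)$ by $\lambda$ multiplies $Z$ by $\lambda$. By Lemma 2.2, $|U(\lambda Z)-U(Z)|\le|\lambda-1|\,U(Z)$, so we may differentiate under the expectation at $\lambda=1$. This gives
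$$xw'+a\partial_aw+c\partial_cw=\beta\,\mathbb E[ZU'(Z);Z>0].$$
It therefore suffices to prove that
$$A:=\Delta+\beta\,\mathbb E[ZN'(Z);Z>0]>0,\qquad\text{where }\Delta=\beta\,\mathbb EZ-x .$$
This is clear if $\Delta>0$, so assume that $\beta\,\mathbb EZ\le x$.

The hypothesis $w(x)=U(x)$ says that $\Delta=N(x)-\beta\,\mathbb EN(Z)$. Since $N$ is nondecreasing and $\mathbb P(Z>t)=ar(t)$ for $t\ge x$,
$$\mathbb EN(Z)\le N(x)\,\mathbb P(Z>0)+a\int_x^\infty N'(t)r(t)\,dt .$$
For $t\ge x$ we have $0\le N'(t)\le N(x)/x$. Hence
$$A\ge N(x)\big[1-\beta\,\mathbb P(Z>0)\big]+\beta\int_x^\infty(t-a)N'(t)r(t)\,dt\ge\frac{N(x)}x\Big[x-\beta\big\{x\,\mathbb P(Z>0)+(a-x)^+\alpha\big\}\Big].$$
If $x\ge a$, the last bracket is positive. If $x<a$, then (2.4) gives
$$x\,\mathbb P(Z>0)+(a-x)\alpha=x\,\mathbb P(0<Z\le x)+a\alpha\le\alpha\Big(\frac{x^2}a+a\Big)<\alpha(x+a)\le\mathbb EZ\le\frac x\beta,$$
and the bracket is again positive. ∎

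**The dividend barrier.** Recall that $N(x)=\max_{y\le x}\{V(y)-y\}$. Call $x>0$ a *peak* if $V(x)=U(x)$ and $N$ is constant on some interval $[x,x']$ with $x'>x$.

Let $u$ be optimal at a peak $x$. Then $w_u(y)-y$ has a local maximum at $y=x$, so $w_u'(x)=1$. By Lemma A.1, $\partial_uw_u(x)>0$, which forces $u=1$. Now (2.2) reads
$$c_1+U(x)=\beta\,[U(x)+a_1+B(x)],\qquad B(x)=\mathbb EN(x+a_1E_2)-N(x)\ge0 .$$
Equivalently,
$$U(x)=\bar V+\frac\gamma\delta B(x)\qquad\text{at every peak.} \tag{A.2}$$

Since $V(y)-y\to-\infty$, this function has a largest maximizer $b_2>0$. The point $b_2$ is a peak with $B(b_2)=0$, so $U(b_2)=\bar V$. As $U$ is strictly increasing, (A.2) rules out peaks in $(0,b_2)$.

Suppose that $V(x)<U(x)$ for some $x\in(0,b_2)$. Then the largest $y\le x$ with $V(y)-y=N(x)$ is a peak in $(0,x)$, which is impossible. Hence
$$U=V\ \text{ on }[0,b_2],\qquad U(x)=x-b_2+\bar V\ \text{ on }[b_2,\infty).$$
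This proves the first assertion of (ii).

We have also shown that $u=1$ is the only optimal retention at $b_2$, and that $\partial_uw_u(b_2)>0$ at $u=1$. By continuity and compactness, $u=1$ is optimal on a neighbourhood of $b_2$.

**The retention barrier.** Write $w=w_1$, $b=b_2$ and $k=U-w$. Then $k\ge0$, $k(b)=0$, $w(b)=\bar V$ and $w'(b)=1$. For $u\in(0,1)$ define
$$S_u=\begin{cases}\big(\eta-\frac\mu{1+u}\big)w'-\delta w&\text{on }(0,b],\\[2pt] -\frac\mu{1+u}w'-\frac12\sigma^2w''&\text{on }[b,\infty).\end{cases}$$
Since $\frac12\sigma^2w''+\eta w'-\delta w=-\gamma k$, the two expressions agree at $b$. The difference $d_u=w_u-w$ is bounded, vanishes at $0$, and satisfies
$$(q-\mathcal G^u)d_u=(\mathcal G^u-\mathcal G^1)w=(1-u^2)\big[\gamma k\mathbf 1_{(0,b)}+S_u\big]. \tag{A.3}$$

**Lemma A.2.** *The function $w$ is concave. For each $u\in(0,1)$ there is $z_u\in[0,\infty)$ such that $S_u>0$ on $(0,z_u)$ and $S_u<0$ on $(z_u,\infty)$.*

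*Proof.* On $(0,b]$ the function $\rho=w'/w$ satisfies $\frac12\sigma^2(\rho'+\rho^2)\le\delta-\eta\rho$. So $\rho'<0$ wherever $\rho\ge\delta/\eta$. Since $\rho(b)=1/\bar V>\delta/\eta$, the function $\rho$ is strictly decreasing and exceeds $\delta/\eta$ on all of $(0,b]$. It follows that $w''<0$ there, and that $S_u/w$ is either negative throughout $(0,b]$ or strictly decreasing.

On $[b,\infty)$, (2.2) gives $w'(x)=\beta+(1-\beta)e^{-(x-b)/c_1}$. So $w''<0$, and $S_u/w'$ decreases strictly to $-\mu/(1+u)$. ∎

We use two elementary facts about a $C^2$ function $f$ with $(q-\mathcal G^u)f=S$, where $u>0$.

**(M)** If $f$ is bounded on $[z,\infty)$, $f(z)\le0$ and $S<0$ on $(z,\infty)$, then $f<0$ on $(z,\infty)$. This follows from Dynkin's formula.

**(W)** Let $e_u(x)=e^{x/a}-e^{-x/c}$ and $\mathcal W_f(x)=e^{(1/c-1/a)x}(f'e_u-fe_u')(x)$. Then
$$\mathcal W_f'=-\frac2{\sigma^2u^2}\,e^{(1/c-1/a)x}\,e_u\,S,$$
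and $(f/e_u)'$ has the sign of $\mathcal W_f$.

**Lemma A.3.** *If $u=1$ is optimal at some $x_0\in(0,b]$, then it is optimal on $[x_0,\infty)$.*

*Proof.* We have $k(x_0)=k(b)=0$, so $\tilde k=k\mathbf 1_{[x_0,b]}$ is continuous. Put $\bar k=\max\tilde k$. Fix $u\in(0,1)$, and for $x\ge x_0$ let
$$j(x)=(1-u^2)\,P_u\big[\tilde k(x_0+\cdot)\big](x-x_0).$$
Then $0\le j\le\beta\bar k$, $j(x_0)=0$ and $j'(x_0)\ge0$. By (A.3), the bounded function $f=d_u-j$ satisfies
$$(q-\mathcal G^u)f=(1-u^2)S_u\ \text{ on }(x_0,\infty),\qquad f(x_0)\le0 .$$

We claim that $f<0$ on $(x_0,\infty)$. If $z_u\le x_0$, this is (M). If $z_u>x_0$, the right side of (A.3) is positive on $(0,x_0)$. Since $\mathcal W_{d_u}(0)=0$, (W) gives
$$\mathcal W_f(x_0)\le\mathcal W_{d_u}(x_0)<0 .$$
By (W) again, $\mathcal W_f$ stays negative on $[x_0,z_u]$. So $f/e_u$ is strictly decreasing there, and $f<0$ on $(x_0,z_u]$. Applying (M) at $z_u$ proves the claim.

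Thus $d_u<\beta\bar k$ on $(x_0,\infty)$ for every $u\in(0,1)$. On $[x_0,b]$ we have $k=V-w=\max_{u\in(0,1]}d_u$, where $d_1=0$. Hence $\bar k\le\beta\bar k$, and so $\bar k=0$. Therefore $d_u<0$ on $(x_0,\infty)$ for all $u\in(0,1)$, and $d_0\le0$ there by continuity. ∎

Let $b_1=\inf\{x\in(0,b_2]:V(x)=w(x)\}$. Since $u=1$ is optimal near $b_2$, we have $b_1<b_2$. Lemma A.3 gives $V=w$ on $[b_1,\infty)$, and Lemma A.2 gives concavity there. On $(0,b_1)$ neither $u=1$ nor $u=0$ is optimal. This proves Theorem 3.1. ∎

### A.2. Proof of Theorem 3.2

The case $\gamma\le\gamma_0$ is Theorem 3.1(i), so let $\gamma>\gamma_0$. Consider the condition
$$P_uU_\circ\le v_\circ\qquad\text{for all }u\in[0,1]. \tag{A.4}$$
If (A.4) holds, then $U_\circ$ is the fixed point of $\mathcal T$, so $V=v_\circ$ and $b_1=0$. Conversely, if $b_1=0$, then $U=\mathcal DP_1U$. This contraction has the unique fixed point $U_\circ$, so $U=U_\circ$ and (A.4) holds.

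If $b_1>0$, then $U=V>P_1U\ge v_\circ=U_\circ$ on some interval $(0,x')$. Since $U\ge U_\circ$ everywhere, $V-v_\circ\ge P_1(U-U_\circ)>0$ on $(0,\infty)$. It remains to decide when (A.4) holds.

**Step 1: reduction to the slope at zero.** Equation (A.3) and Lemma A.2 apply to $w=v_\circ$, $b=b_\circ$ and $d_u=P_uU_\circ-v_\circ$, now with $k=0$ on $(0,b)$.

If $z_u=0$, then $d_u\le0$ by (M). If $z_u>0$, then by (W) the ratio $d_u/e_u$ decreases on $(0,z_u]$ from its limit $d_u'(0)/e_u'(0)$. Together with (M), this shows that $d_u\le0$ everywhere if and only if $d_u'(0)\le0$.

By (2.2), $(P_uU_\circ)'(0)=\beta G(a_u)/c_u$, where $G(a)=\mathbb EU_\circ(aE_2)$. The case $u=0$ follows by continuity. So (A.4) is equivalent to
$$G(a_u)/c_u\le G(a_1)/c_1\qquad\text{for all }u\in(0,1]. \tag{A.5}$$

**Step 2: reduction to $u=1$.** By (A.1), $s=1/a_u$ decreases from $\infty$ to $\Phi$ as $u$ increases from $0$ to $1$. Write
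$$\frac{G(a_u)}{c_u}=\frac{\tilde G(s)}{R(s)},\qquad \tilde G(s)=sG(1/s),\qquad R(s)=\frac{c_u}{a_u}.$$
Since $U_\circ$ is concave, so are $G$ and its perspective $\tilde G$. Eliminating $u$ from (2.1) gives
$$R+\frac\mu\sigma\sqrt{\frac{2R}q}=1+\frac{\kappa s}q .$$
The left side is increasing and concave in $R$, so $R$ is convex in $s$.

Hence $R(\Phi)\tilde G(s)-\tilde G(\Phi)R(s)$ is concave and vanishes at $s=\Phi$. It is nonpositive on $[\Phi,\infty)$ exactly when its derivative at $\Phi$ is nonpositive. Thus (A.5) holds if and only if $\partial_u[G(a_u)/c_u]\ge0$ at $u=1$. By (A.1), with $\zeta=\kappa/Q$, this means
$$\kappa\ge\kappa_c:=Q\,\frac{G(a_1)-a_1G'(a_1)}{G(a_1)+a_1G'(a_1)}. \tag{A.6}$$
The right side does not depend on $\mu$. It is positive, because $U_\circ$ is increasing, concave and not linear, with $U_\circ(0)=0$.

**Step 3: evaluation.** The function $U_\circ$ is $C^1$ and piecewise $C^2$, and
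$$(\mathcal G^1-\delta)U_\circ(z)=\delta(a_1-z+b_\circ)\mathbf 1_{\{z>b_\circ\}} .$$
So its Laplace transform $\hat U$ satisfies
$$\Big(\tfrac12\sigma^2s^2+\eta s-\delta\Big)\hat U(s)=\tfrac12\sigma^2v_\circ'(0)+\delta e^{-sb_\circ}\Big(\frac{a_1}s-\frac1{s^2}\Big).$$
Differentiating at $s=\Phi$ gives $Q\hat U(\Phi)+\gamma\hat U'(\Phi)=\delta e^{-\Phi b_\circ}\Phi^{-3}$.

Since $aG(a)=\hat U(1/a)$, at $a=a_1$ we have $G=\Phi\hat U(\Phi)$ and $G+a_1G'=-\Phi^2\hat U'(\Phi)$. Therefore
$$\frac{G+a_1G'}G=\frac{\Phi Q-\chi}\gamma,\qquad\text{where }\chi=\frac{\delta a_1e^{-\Phi b_\circ}}{G(a_1)} .$$
This is the $\chi$ of (3.1), because $\beta G(a_1)/c_1=v_\circ'(0)=(\theta_+-\theta_-)/h'(b_\circ)$. Using $\Phi Q=2q-\eta\Phi$ in (A.6), we obtain
$$\kappa_c=Q\Big(\frac{2\gamma}{\Phi Q-\chi}-1\Big)=\eta-\frac{2\delta Q-(Q+\eta)\chi}{\Phi Q-\chi}.$$
So $\eta+\kappa_c=\mu_c(\gamma)$.

Finally, $G(a_1)>a_1$ gives $0<\chi<\delta e^{-\Phi b_\circ}$. Since $\eta<Q$, it follows that $\mu_c(\gamma)<2\eta$. As $\gamma\to\infty$, $b_\circ$ has a positive limit, so $\chi\to0$. Hence $2\eta-\mu_c(\gamma)\sim2\delta/\Phi\sim\delta\sigma\sqrt{2/\gamma}$. ∎

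### A.3. Proof of Theorem 3.3

For $\gamma\le\gamma_0$ the claim follows from Theorem 3.1(i). Let $\gamma>\gamma_0$.

The function $M$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. We have $M(0)=\beta<1$ and, by (2.3), $M(1)=g>1$. So there is a unique root $p$, with $M<1$ on $[0,p)$ and $M>1$ on $(p,1]$. Letting $y\to\infty$ shows that $M\ge\beta$.

**Upper bound.** Let $0<p'<p$ and $f(x)=x+Cx^{p'}$. By (2.3), for every $u$,
$$P_uf(x)-x\le\min\{(g-1)x,\eta/q\}+CM(p')x^{p'} .$$
The right side is at most $Cx^{p'}$ for all $x$ if $C$ is large. Since $\mathcal Df=f$, induction gives $\mathcal T^n\mathrm{id}\le f$ for all $n$. Hence $U\le f$.

**Lower bound.** Let $p<p'<1$. Choose $y>0$ and $R>1$ with $\beta\,\mathbb E[\xi_y^{p'};\xi_y\le R]\ge1$. Put $x_0=c_1y$ and $f(x)=C\min\{x,Rx_0\}^{p'}$, with $C>0$ so small that $f(x)\le x\le U(x)$ for $x\ge x_0$.

For $0<x\le x_0$, the retention $u=x/x_0$ gives $P_uf(x)\ge f(x)$. Hence
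$$f(x)-U(x)\le P_u(f-U)(x)\le\beta\sup(f-U)^+ .$$
It follows that $U\ge f$. Since $V=U$ near zero, the two bounds give $V(x)=x^{p+o(1)}$.

**Comparison of exponents.** A direct computation gives
$$(\mathcal G^u-\delta)x^{p_0}=-\tfrac12\sigma^2p_0(1-p_0)\,x^{p_0}\Big(\frac ux-\frac\eta{\sigma^2(1-p_0)}\Big)^2 .$$
For fixed $u>0$ this is negative except at one point. Itô's formula, localization and Fatou's lemma therefore give $\beta\,\mathbb E\xi_y^{p_0}<1$ for every $y>0$.

This expectation is continuous in $y$ and tends to $\beta$ as $y\to\infty$. It tends to $0$ as $y\downarrow0$, since it is at most $y(1+a_1/(c_1y))^{p_0}$. Hence $M(p_0)<1$, that is, $p>p_0$. ∎

### A.4. Proof of Theorem 3.4

Let $\mu=\eta$ and $\gamma\downarrow\gamma_0$, so that $\varepsilon=g-1\downarrow0$. The quantities $a_1$, $c_1$ and $1-\beta$ have positive limits, and so does $\lambda=(1-\beta)/(2c_1)$. Write $a_*=\lim a_1$ and $\lambda_*=\lim\lambda$. Note that $\bar V=\varepsilon/(2\lambda)$.

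Fix $K=J+3$ and put
$$\varphi(x)=N(x)/x,\qquad \psi=\min\{\varphi/\varepsilon,K\}.$$
Both functions are continuous and nonincreasing on $(0,\infty)$. The constants in $O(\cdot)$ below depend only on $\eta,\sigma,\delta$ and $K$.

We first estimate $b_2$. We have $b_2<\bar V$. Since $w_1$ is concave and $N\le N(b_2)$, (2.2) gives
$$\varphi(b_2)\le w_1'(0)-1\le\varepsilon+g\,b_2\varphi(b_2)/a_1 .$$
So $\varphi(b_2)\le2\varepsilon$ for small $\varepsilon$. As $b_2(1+\varphi(b_2))=\bar V$, we conclude that
$$b_2/\varepsilon\to1/(2\lambda_*),\qquad N(b_2)=O(\varepsilon^2). \tag{A.7}$$

Let $\Gamma$ have density $te^{-t}$ on $(0,\infty)$, and define
$$I(x,u)=1+\mathbb E\psi(ua_1\Gamma)-\frac{\lambda x}{\varepsilon u},\qquad u\in(0,1].$$

**Lemma A.4.** *Uniformly in $x\in(0,b_2]$,*
$$\psi(x)=\min\{K,\max_uI(x,u)\}+O(\varepsilon). \tag{A.8}$$
*If moreover $\varphi(x)\le K\varepsilon$ and $u$ is optimal at $x$, then*
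$$I(x,u)=\psi(x)+O(\varepsilon),\qquad w_u'(x)=\frac{V(x)}x-\frac{\lambda x}u+O(\varepsilon^2). \tag{A.9}$$

*Proof.* Suppose first that $\varphi(x)\le K\varepsilon$. Put $y=x/c_u$, so that $\lambda x/u=(1-\beta)y/2$.

Let $u$ be optimal at $x$. The function $V(z)-z$ is nondecreasing on $[0,b_2]$, and $w_u\le V$ with equality at $x$. So $w_u'(x)\ge1$. Then (2.6) gives $1\le[g-(1-\beta)y]\,(1+\varphi(x))$, whence $(1-\beta)y\le(K+1)\varepsilon$.

A maximizer of $I(x,\cdot)$ satisfies $(1-\beta)y\le(2K+1)\varepsilon$, because $\psi\le K$ and $I(x,1)\ge\frac12$. So it suffices to expand $w_u$ for those $u$ with $(1-\beta)y\le(2K+1)\varepsilon$.

For such $u$, let $\bar\varphi=\mathbb E[\varphi(a\Gamma)\mid a\Gamma>x]$, so that $\mathbb EU(x+aE_2)=(x+a)(1+\bar\varphi)$. We have $\varphi=\varepsilon\psi$ on $[x,\infty)$ and $\mathbb P(a\Gamma\le x)=O(\varepsilon^2)$. Hence
$$\bar\varphi=\varepsilon\,\mathbb E\psi(a\Gamma)+O(\varepsilon^3).$$
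By (2.3) and (2.4), $\alpha=y(1+O(\varepsilon))$ and
$$\frac{\beta\,\mathbb EZ}x=\beta+(g-\beta)\frac{1-e^{-y}}y=1+\varepsilon-\frac{(1-\beta)y}2+O(\varepsilon^2),$$
$$\frac{\beta\,\mathbb E[N(Z);Z>x]}x=\frac{\beta\alpha(x+a)}x\,\bar\varphi=\bar\varphi+O(\varepsilon^2),$$
$$0\le\frac{\mathbb E[N(Z);Z\le x]}x\le\varphi(x)\frac{\alpha x}a=O(\varepsilon^3).$$
Together these give
$$w_u(x)/x=1+\varepsilon I(x,u)+O(\varepsilon^2).$$
Also, by (2.2),
$$w_u'(x)=(g+\beta y)(1+\bar\varphi)-y\,\frac{w_u(x)}x=1+\varepsilon+\bar\varphi-(1-\beta)y+O(\varepsilon^2)=\frac{w_u(x)}x-\frac{\lambda x}u+O(\varepsilon^2).$$
Since $V(x)/x=1+\varepsilon\psi(x)$, this proves (A.8) and (A.9) when $\varphi(x)\le K\varepsilon$.

If $\varphi(x)>K\varepsilon$, choose $x'\in(x,b_2]$ with $\varphi(x')=K\varepsilon$. As $I$ decreases in $x$, we get $\max_uI(x,u)\ge\max_uI(x',u)=K+O(\varepsilon)$. So (A.8) holds in this case too. ∎

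**The limiting profiles.** Let $\varphi_1(t)=1-\lambda_*t$ for $0<t\le1/(2\lambda_*)$, and $\varphi_1(t)=1/(4\lambda_*t)$ for larger $t$. Define recursively
$$H_n(s)=\mathbb E\varphi_n(a_*\Gamma/s),\qquad \varphi_{n+1}(t)=\sup_{s>0}\{H_n(s)-\lambda_*ts\}.$$
The following properties hold by induction.

- Each $\varphi_n$ is continuous and nonincreasing, with values in $[0,1]$, $\varphi_n(0+)=1$ and $\varphi_n(t)=O(1/t)$.
- Each $H_n$ is continuous, positive and nondecreasing, with $H_n(\infty)=1$. Since $\mathbb E\Gamma^{-1}=1$, we also have $H_n(s)=O(s)$.
- Consequently $\varphi_{n+1}$ is convex and vanishes for large $t$.

For $n\ge2$ the last property gives $H_n(s)\le\mathbb P(\Gamma\le C_ns)$ for some constant $C_n$. Hence
$$H_n(s)=O(s^2)\qquad(s\downarrow0,\ n\ge2). \tag{A.10}$$

**Lemma A.5.** *For $1\le n\le K-1$, we have $\psi(\varepsilon^nt)\to n-1+\varphi_n(t)$, locally uniformly in $t\in(0,\infty)$.*

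*Proof.* By (A.7), $\mathbb E\psi(ua_1\Gamma)\le N(b_2)/(\varepsilon ua_1)=O(\varepsilon)/u$. So $\max_uI(\varepsilon t,u)=1-\lambda t+O(\varepsilon)$ for $t$ bounded away from zero. Together with (A.8), this gives the case $n=1$ for $\varepsilon t\le b_2$, and in particular $\psi(b_2)\to\frac12$. For $x\ge b_2$ we use $\psi(x)=b_2\psi(b_2)/x$.

Assume the claim for some $n\le K-2$. Put $x=\varepsilon^{n+1}t$ and $u=\varepsilon^n/s$, where $s\ge\varepsilon^n$. Then
$$I(x,u)=n+H_n^\varepsilon(s)-\lambda ts,\qquad H_n^\varepsilon(s)=\mathbb E\psi(\varepsilon^na_1\Gamma/s)-(n-1). \tag{A.11}$$
The functions $H_n^\varepsilon$ are nondecreasing and at most $K$. By dominated convergence they tend to $H_n$ pointwise, hence locally uniformly on $(0,\infty)$.

Large values of $s$ are excluded from the maximum by the term $-\lambda ts$. For $s\le s'$ we have $H_n^\varepsilon(s)\le H_n^\varepsilon(s')\to H_n(s')$, which is small when $s'$ is small. Therefore $\max_uI(x,u)\to n+\varphi_{n+1}(t)$, locally uniformly in $t$. This limit is less than $K$, so (A.8) gives the claim for $n+1$. ∎

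**Jumps and kinks.** Fix $n\in\{2,\dots,J+1\}$ and let
$$t_*=\max_{s>0}\frac{H_n(s)}{\lambda_*s}\in(0,\infty).$$
Then $\varphi_{n+1}(t_*/2)>0$. By (A.10), there is $s_0>0$ such that $H_n(s)\le\lambda_*t_*s/4$ for $s\le s_0$.

Consider $x=\varepsilon^{n+1}t$ with $t\in[t_*/2,2t_*]$. By Lemma A.5, $\varphi(x)<K\varepsilon$ for small $\varepsilon$. By (A.9) and (A.11), every optimal retention $u=\varepsilon^n/s$ at $x$ satisfies
$$H_n^\varepsilon(s)-\lambda ts=\varphi_{n+1}(t)+o(1),$$
uniformly in $t$. Using the convergence of $H_n^\varepsilon$ as in the proof of Lemma A.5, we obtain three conclusions for small $\varepsilon$.

1. For every such $t$, no optimal retention has $s\in[s_0/2,s_0]$. On this range $H_n(s)-\lambda_*ts\le-\lambda_*t_*s_0/8$, whereas $\varphi_{n+1}\ge0$.
2. At $t=t_*/2$, every optimal retention has $s>s_0$. For $s\le s_0$ we have $H_n(s)-\lambda_*ts\le0<\varphi_{n+1}(t)$.
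3. At $t=2t_*$, every optimal retention has $s<s_0/2$. For $s\ge s_0/2$ we have $H_n(s)-\lambda_*ts\le-\lambda_*t_*s_0/2$.

So any choice of optimal retention crosses the interval $[\varepsilon^n/s_0,\,2\varepsilon^n/s_0]$ without taking a value in it. It therefore has a discontinuity in $\varepsilon^{n+1}[t_*/2,2t_*]$.

Now consider the set of $t$ at which some optimal retention has $s\ge s_0$, and the set at which some optimal retention has $s\le s_0/2$. Both are closed, by continuity of $w_u(x)$ and compactness. They are nonempty and cover $[t_*/2,2t_*]$, so they intersect.

At a common point there are optimal retentions $u'=\varepsilon^n/s'$ and $u''=\varepsilon^n/s''$ with $s'-s''\ge s_0/2$. By (A.9),
$$w_{u''}'(x)-w_{u'}'(x)=\varepsilon\lambda t\,(s'-s'')+O(\varepsilon^2)>0$$
for small $\varepsilon$. This is an upward kink.

For small $\varepsilon$, the $J$ intervals obtained for $n=2,\dots,J+1$ are disjoint and lie in $(0,b_2)$. ∎

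## References

Albrecher, H., Bäuerle, N., and Thonhauser, S. (2011). Optimal dividend-payout in random discrete time. *Statistics & Risk Modeling*, 28, 251–276.

Albrecher, H., Cheung, E. C. K., and Thonhauser, S. (2011). Randomized observation periods for the compound Poisson risk model: dividends. *ASTIN Bulletin*, 41, 645–672.

Dudziak, K., and Schmidli, H. (2025). Stochastic control of drawdowns via reinsurance under random inspection. arXiv:2504.03319.

Højgaard, B., and Taksar, M. (1999). Controlling risk exposure and dividends payout schemes: insurance company example. *Mathematical Finance*, 9, 153–182.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Kelbert, M., Mingachev, A. N., and Moreno-Franco, H. A. (2026). An optimal periodic dividend and risk control problem for an insurance company with fixed transaction costs. arXiv:2612.09710.

Kelbert, M., and Moreno-Franco, H. A. (2023). An optimal periodic dividend and risk control problem for an insurance company. arXiv:2312.17131.

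Keppo, J., Reppen, A. M., and Soner, H. M. (2021). Discrete dividend payments in continuous time. *Mathematics of Operations Research*, 46, 895–911.

Kyprianou, A. E. (2014). *Fluctuations of Lévy Processes with Applications*, 2nd ed. Springer.

Noba, K., Pérez, J.-L., Yamazaki, K., and Yano, K. (2018). On optimal periodic dividend strategies for Lévy risk processes. *Insurance: Mathematics and Economics*, 80, 29–44.

Rogers, L. C. G., and Zane, O. (2002). A simple model of liquidity effects. In *Advances in Finance and Stochastics*, 161–176. Springer.

Schäl, M. (2004). On discrete-time dynamic programming in insurance: exponential utility and minimizing the ruin probability. *Scandinavian Actuarial Journal*, 2004(3), 189–210.

Taksar, M. (2000). Optimal risk and dividend distribution control models for an insurance company. *Mathematical Methods of Operations Research*, 51, 1–42.
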